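# Learning without Concentration at the Gaussian Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that estimation in a convex class with respect to the squared loss is no harder than estimating a metric projection onto that class from one gaussian observation. The class has to satisfy only a small-ball condition, the target may be heavy-tailed and misspecified, and the learner has to know $L_2$ distances only up to a constant factor.

The bound holds at the usual exponential confidence level, and under an $L_4$–$L_2$ norm equivalence it holds at every confidence level. It can be polynomially smaller than the known Rademacher and gaussian fixed points. For every convex set it is matched, up to constants, by a lower bound for a class isometric to that set.

## 1 Introduction

This article is about how accurately the best approximation of a target in a convex class can be recovered from heavy-tailed data.

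Let $F\subset L_2(\mu)$ be closed, convex and separable, let $X$ have law $\mu$ and let $Y$ be a square-integrable target. Write $f^*$ for the minimizer of $\mathbb E(f(X)-Y)^2$ in $F$, and put $\xi=f^*(X)-Y$. The learner receives independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$ and has to select $\hat f\in F$ for which $\|\hat f-f^*\|_{L_2}$ is small.

Mendelson [14] showed that concentration can be replaced in this problem by the following condition.

**Assumption 1.1.** There are $\tau,Q>0$ such that $\Pr(|h|\ge 2\tau\|h\|_{L_2})\ge Q$ for every $h\in F-F$.

Let $B(f,r)$ be the closed ball of radius $r$ around $f$, let $F_{f,r}=(F-f)\cap B(0,r)$, and let $(\varepsilon_i)$ be independent random signs. Set

$$
\beta_N^*(\gamma)=\inf\Big\{r:\ \mathbb E\sup_{h\in F_{f^*,r}}\Big|\frac1N\sum_{i=1}^N\varepsilon_ih(X_i)\Big|\le\gamma r\Big\},
$$

$$
\alpha_N^*(\gamma,\delta)=\inf\Big\{r:\ \Pr\Big(\sup_{h\in F_{f^*,r}}\Big|\frac1N\sum_{i=1}^N\varepsilon_i\xi_ih(X_i)\Big|\le\gamma r^2\Big)\ge1-\delta\Big\}.
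$$

**Theorem 1.1** ([14, Theorem 3.1]). *Under Assumption 1.1, if $\gamma<\tau^2Q/16$, then with probability at least $1-\delta-2e^{-NQ^2/2}$ Empirical Risk Minimization (ERM) satisfies*

$$
\|\hat f-f^*\|_{L_2}\le2\max\{\alpha_N^*(\gamma,\delta/4),\ \beta_N^*(\tau Q/16)\}.
$$

### 1.1 What is missing from Theorem 1.1 and its successors

Whether this bound is optimal in general was left open in [14]. It has since been improved in three directions, each time by replacing ERM with another procedure.

1. **Confidence.** With heavy-tailed noise, $\alpha_N^*$ may grow polynomially in $1/\delta$. The tournaments of Lugosi and Mendelson [13] attain accuracy $r$ with probability $1-\exp(-cN\min\{1,r^2/\sigma^2\})$, where $\sigma$ is the noise level; see also [10, 18]. The accuracy is still governed by Rademacher averages.

2. **Tails.** Heavy tails inflate Rademacher averages. Bartl and Mendelson [1] replaced them by the canonical gaussian process $(G_h)$. They obtain accuracy of order $r$, with the same confidence, when
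$$
\mathbb E\sup_{h\in(F-F)\cap B(0,r)}G_h\le c\sqrt N\,r\min\{1,r/\sigma\}\tag{1.1}
$$
and a global entropy condition holds. They assume an $L_4$–$L_2$ norm equivalence for the class and for the noise, and that $L_2$ distances are known up to a constant factor. To our knowledge this is the best result for general targets.

3. **Geometry.** Even (1.1) can be wasteful. In well-specified problems the rate is given by the local entropy of the class. This was shown for subgaussian classes in [15] and for the gaussian sequence model in [17]. Li and Neykov [12] proved it for conditionally centred noise of bounded variance, when increments of the class satisfy a Bernstein condition on all their moments. These results do not cover general targets.

Each of these bounds is built around one complexity parameter. We prove instead that *every* estimator for a certain gaussian problem can be turned into a learning procedure with the same guarantee, up to constants, and we prove a converse. As a special case, (1.1) suffices under Assumption 1.1, with no fourth moments and no global entropy condition. We also exhibit a class for which the bounds of [1, 13, 14] are of order at least $N^{-1/4}$, while ours is of order $N^{-1/2}$.

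## 2 Towards a gaussian benchmark

After subtracting a fixed member of $F$ from the class and from the target, we may assume that $0\in F$. Let $H$ be the closed linear span of $F$ and let $\Pi:H\to F$ be the metric projection. Estimators are allowed to be randomized.

### 2.1 The benchmark

Suppose that $f\in F$ is a first guess. Then $f^*=\Pi(f+u)$, where $u\in H$ represents the functional $h\mapsto\mathbb E(Y-f(X))h(X)$. The central limit theorem suggests that the sample reveals $u$ up to gaussian noise of variance about $\sigma^2/N$ in each direction. This leads to an idealized problem.

**Definition 2.1.** The class $F$ has *property $\mathcal G(n,r,a,\delta)$* if for every $f\in F$ and every finite-dimensional subspace $E\subset H$ there is an estimator $\varphi:E\to H$ such that

$$
\Pr\big(\|\varphi(u+g/\sqrt n)-\Pi(f+u)\|>r\big)\le\delta\qquad\text{for all }u\in E,\ \|u\|\le a .
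$$

Here $n>0$, $\|\cdot\|$ is the norm of $H$, and $g$ is a standard gaussian vector in $E$.

This property depends only on the geometry of $F$ as a subset of a Hilbert space. Note that $f+u$ need not lie in $F$. The parameter $a$ measures how much misspecification is allowed.

### 2.2 Bypassing gaussian approximation

When the dimension is large, empirical means need not be anywhere near gaussian, so one cannot simply apply $\varphi$ to them. We use a weaker form of simulation, in which negative mass is permitted.

**Definition 2.2.** A random finite signed measure $\Lambda$ of total mass one *imitates* a probability measure $\nu$ if, for every bounded measurable $\phi$,

$$
\mathbb E\Big(\int\phi\,d\Lambda\Big)^2\le\int\phi^2\,d\nu .
$$

We will show that a sample with bounded weak second moments yields an imitation of the gaussian observation, in any dimension. We will also show that an imitation of a good Hilbert-valued estimator can be converted into a genuine one, with comparable accuracy and confidence.

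A second difficulty is that under Assumption 1.1 the variables $(Y-f(X))h(X)$ may have infinite variance. We regard the points at which $|f-f^*|$ is large as corruptions. By the small-ball condition, the remaining points still move $f$ towards $f^*$, and a projected gradient iteration completes the argument.

Several ingredients are borrowed. The imitation rests on the classical identification of both the Poisson and the gaussian $L_2$ spaces with Fock space [9, 20]; a signed kernel between them appears in [20]. Unbiased estimation of Taylor expansions by $U$-statistics is standard for smooth functionals, see [3, 21]. Confidence boosting by majority goes back to [16], and gradient descent with robust gradient estimates is studied in [19]. Exchanging a small failure probability for robustness is in the spirit of [5]. The initial localization uses tests between net points as in [2, 8], and the matches of [13].

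## 3 The main result

### 3.1 The assumptions and the statement

We give the learner the same information on the class as in [1]. Section 7 shows that it cannot be withheld.

**Assumption 3.1.** The learner knows a function $d$ satisfying $\kappa^{-1}\|f-h\|_{L_2}\le d(f,h)\le\kappa\|f-h\|_{L_2}$ for all $f,h\in F$.

For $0\le b\le\sigma$, let $\mathcal Y(\sigma,b)$ be the set of targets for which

$$
\mathbb E\,\xi^2h^2(X)\le\sigma^2\|h\|_{L_2}^2\quad\text{and}\quad|\mathbb E\,\xi h(X)|\le b\|h\|_{L_2}\qquad\text{for all }h\in F-F.\tag{3.1}
$$

The first condition holds, for example, if $\mathbb E(\xi^2|X)\le\sigma^2$. The second follows from the first when $b=\sigma$, so $\mathcal Y(\sigma,\sigma)$ is the fully agnostic case. Well-specified targets have $b=0$.

**Theorem 3.1.** *For every $\tau,Q,\kappa$ and $\vartheta>0$ there is a constant $C$ for which the following holds. Let $F$ satisfy Assumptions 1.1 and 3.1, let $0<Cr\le b\le\sigma$ and $0<\delta\le1/8$, and suppose that $F$ has property $\mathcal G(n,r,b/10,\delta)$ with*

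$$
\delta\le\exp(-\vartheta nr^2).\tag{3.2}
$$

*If $N\ge C\sigma^2n$, there is a procedure, depending only on $F$, $d$ and the numerical parameters, such that for every $Y\in\mathcal Y(\sigma,b)$, with probability at least $1-\delta$,*

$$
\|\hat f-f^*\|_{L_2}\le Cr .
$$

*If $\|h\|_{L_4}\le L\|h\|_{L_2}$ on $F-F$, then (3.2) is not needed, and $C$ depends only on $L$ and $\kappa$.*

With $n\sim N/\sigma^2$, condition (3.2) is the confidence level used in [1, 13]. Low-noise problems are included, because $\mathcal Y(\sigma,b)$ increases with both parameters.

Any estimator for the gaussian problem now gives an explicit bound. Least squares on a net leads to the parameter

$$
\ell(r,\rho)=\sup\Big\{\mathbb E\max_{h\in S}G_h:\ f\in F,\ S\subset F_{f,r}\text{ finite and }\rho\text{-separated}\Big\}.
$$

**Corollary 3.2.** *Under Assumptions 1.1 and 3.1 there are $c,C>0$, depending only on $\tau,Q,\kappa$, for which the following holds. Let $0\le b\le\sigma$, $r>0$ and $k=N\min\{1,r^2/\sigma^2\}$. If $k\ge C$ and*

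$$
\ell\Big(r,\frac{cr^2}{b+r}\Big)\le cr\sqrt k,\tag{3.3}
$$

*then there is a procedure that satisfies $\|\hat f-f^*\|_{L_2}\le Cr$ with probability at least $1-e^{-ck}$, for every $Y\in\mathcal Y(\sigma,b)$.*

### 3.2 Can Theorem 3.1 be improved?

No better bound can be expressed through the $L_2$ geometry of the class, whatever that geometry is.

**Theorem 3.3.** *There is an absolute constant $C$ for which the following holds. Let $K\subset\ell_2$ be closed and convex with $0\in K$, let $X$ be a sequence of independent standard gaussian variables, and let $F=\{\langle t,X\rangle:t\in K\}$. Let $b\le\sigma$ and $\delta\le1/8$. Suppose that some procedure using $N$ observations satisfies $\|\hat f-f^*\|_{L_2}\le r$ with probability at least $1-\delta$ for every $Y\in\mathcal Y(\sigma,b)$. Then $F$ has property $\mathcal G(CN/\sigma^2,Cr,b/10,\delta)$.*

Every class is isometric to one of this form. Thus, up to constants in the sample size and in the accuracy, the worst sample complexity among classes with a given geometry is $\sigma^2$ times the least $n$ in Definition 2.1. For accuracy below a constant multiple of $b$, this holds at every confidence level $\delta\le1/8$ under norm equivalence, and at the levels (3.2) under Assumption 1.1.

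Theorem 3.1 is proved in Section 5, and Corollary 3.2 and Theorem 3.3 in Section 6.

## 4 Some comparisons and an example

Since $\ell(r,\rho)$ is at most the left-hand side of (1.1), Corollary 3.2 contains the estimation bound of [1] for a known noise level, under weaker assumptions. It also ignores all scales below $cr^2/(b+r)$, so it may apply when the gaussian process is unbounded.

If $b\le r$, then (3.3) holds as soon as every $(cr/2)$-separated subset of every $F_{f,r}$ has at most $\exp(c^2k/2)$ points. The local entropy rate is therefore attained under a small-ball condition, even for unbounded classes.

Next we compare with Theorem 1.1. If that theorem guarantees accuracy $r$ uniformly in $f^*$, with small enough constants in its fixed points, then Corollary 3.2 guarantees accuracy $Cr$. It is enough to test Theorem 1.1 on gaussian noise.

**Proposition 4.1.** *There are $\gamma,C>0$, depending only on $\tau,Q,\kappa$, for which the following holds. Let $W$ be a standard gaussian variable independent of $X$. If $k\ge C$, and $\max\{\alpha_N^*(\gamma,1/4),\beta_N^*(\gamma)\}<r$ for each target $Y=f(X)+\sigma W$ with $f\in F$, then (3.3) holds for every $b\le\sigma$.*

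The proof is in Section 6.

### 4.1 A narrow cone

Let $X$ be isotropic in $\mathbb R\times\mathbb R^N$, with linear forms that satisfy Assumption 1.1. Put $\zeta=N^{-1/4}$ and $\sigma=b=1$, and identify $F$ with

$$
\{(x,v):\ 0\le x\le\zeta,\ \|v\|\le\zeta x\}.
$$

The base of this cone is an $N$-dimensional ball of radius $N^{-1/2}$. Hence the left-hand side of (1.1) is at least $c\min\{r\sqrt N,1\}$, and (1.1) forces $r\ge cN^{-1/4}$. When $X$ and the noise are gaussian and $f^*$ is the centre of the base, the same computation applies to $\alpha_N^*$ and to the multiplier fixed point of [13]. None of these bounds improves on the order of the diameter of $F$.

On the other hand, the second component of $\Pi(x,v)$ has norm at most $N^{-1/2}$, and its first component is

$$
\operatorname*{argmin}_{0\le y\le\zeta}\ \big[(x-y)^2+(\|v\|-\zeta y)_+^2\big].
$$

By strong convexity, this is $1$-Lipschitz in $x$ and $\zeta$-Lipschitz in $\|v\|$. Let $n\le N$ and observe $(x',v')=(x,v)+g/\sqrt n$. The statistic $\|v'\|^2-N/n$ has mean $\|v\|^2$ and variance $4\|v\|^2/n+2N/n^2$. So with probability at least $7/8$, $x'$ is within $C/\sqrt n$ of $x$ and $(\|v'\|^2-N/n)_+^{1/2}$ is within $CN^{1/4}/\sqrt n$ of $\|v\|$.

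Thus $F$ has property $\mathcal G(n,C/\sqrt n,a,1/8)$ for every $a$, and (3.2) holds with an absolute $\vartheta$. For large $N$, Theorem 3.1 gives

$$
\|\hat f-f^*\|_{L_2}\le CN^{-1/2}
$$

with probability at least $7/8$, for every target in $\mathcal Y(1,1)$.

## 5 Proof of Theorem 3.1

Unnumbered constants may change from line to line, and depend only on the parameters allowed in the statement being proved.

We use *majority boosting* several times. Suppose that an estimator has accuracy $\rho$ with failure probability $\delta\le1/8$. Run it independently $m$ times and select an output that is within $2\rho$ of more than half of the outputs. The result has accuracy $3\rho$ and failure probability at most $(4\delta)^{m/2}\le\delta^{m/6}$. By sufficiency, $m$ independent copies of $u+g/\sqrt n$ can be generated from one copy of $u+g/\sqrt{mn}$.

### 5.1 Transferring gaussian estimators

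Imitation has three elementary properties.

- The defining inequality extends to bounded functions with values in a separable Hilbert space, by summing over coordinates.
- It is preserved when the same Markov kernel is applied to $\Lambda$ and to $\nu$, by Jensen's inequality.
- If independent $\Lambda_1,\Lambda_2$ imitate $\nu_1,\nu_2$, then $\Lambda_1\otimes\Lambda_2$ imitates $\nu_1\otimes\nu_2$. To see this, apply the inequality for $\Lambda_1$ conditionally on $\Lambda_2$, and then the inequality for $\Lambda_2$.

In this subsection $E$ is a finite-dimensional Euclidean space, and $Z,Z_1,Z_2,\dots$ are independent, identically distributed vectors in $E$ with

$$
\mathbb EZ=u,\qquad\mathbb E\langle Z,h\rangle^2\le s^2\|h\|^2\quad\text{for all }h\in E.\tag{5.1}
$$

**Lemma 5.1.** *Let $M$ be an independent Poisson variable with mean $m\ge4s^2n$, let $p$ be the density of $g/\sqrt n$, and let $\partial_z$ denote the derivative along $z$. The signed measure $\Lambda$ with density $\prod_{i\le M}(1-m^{-1}\partial_{Z_i})\,p$ imitates the law of $u+g/\sqrt n$.*

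**Proof.** Derivatives of $p$ integrate to zero, so $\Lambda$ has mass one. Fix $\phi$ with $|\phi|\le1$ and put $\Phi(y)=\mathbb E\phi(y+g/\sqrt n)$. This is an entire function, and

$$
\int\phi\,d\Lambda=\sum_{I\subset\{1,\dots,M\}}m^{-|I|}D^{|I|}\Phi(0)[(Z_i)_{i\in I}].
$$

Parseval's identity for Hermite polynomials reads

$$
\mathbb E\phi^2(y+g/\sqrt n)=\sum_{k\ge0}\frac{\|D^k\Phi(y)\|_{HS}^2}{k!\,n^k}.\tag{5.2}
$$

Also, since $(\mathbb EZ\otimes Z)^{\otimes k}\preceq s^{2k}I$, every $k$-linear form $T$ satisfies

$$
\mathbb E\,T[Z_1,\dots,Z_k]^2\le s^{2k}\|T\|_{HS}^2.\tag{5.3}
$$

Expand $(\int\phi\,d\Lambda)^2$ as a sum over pairs $(I,J)$. The expected number of pairs with $|I\cap J|=k$, $|I\setminus J|=i$ and $|J\setminus I|=j$ is $m^{k+i+j}/(k!\,i!\,j!)$. By (5.2), (5.3) and $(k+i)!\le2^{k+i}k!\,i!$, the expected sum of the absolute values of all the terms is at most

$$
\sum_{k,i,j}\Big(\frac{2s^2n}{m}\Big)^k\frac{(2s^2n)^{(i+j)/2}}{\sqrt{i!\,j!}}<\infty .
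$$

We may therefore integrate term by term. A vector indexed by only one of $I$ and $J$ appears linearly, and is replaced by $u$. Hence

$$
\mathbb E\Big(\int\phi\,d\Lambda\Big)^2=\sum_{k,i,j}\frac{\mathbb E\big(D^{k+i}\Phi(0)[Z_1,\dots,Z_k,u^{\otimes i}]\;D^{k+j}\Phi(0)[Z_1,\dots,Z_k,u^{\otimes j}]\big)}{m^k\,k!\,i!\,j!}.
$$

The sums over $i$ and $j$ are Taylor series of $D^k\Phi$, so the right-hand side equals

$$
\sum_k\frac{\mathbb E\,D^k\Phi(u)[Z_1,\dots,Z_k]^2}{m^kk!}.
$$

By (5.3) and (5.2), this is at most $\mathbb E\phi^2(u+g/\sqrt n)$. ∎

The next lemma extracts a point from an imitation. It uses no union bound, and so involves no entropy.

**Lemma 5.2.** *Let $H$ be a separable Hilbert space, $r>0$ and $0<\delta<1$. There is a rule that assigns a point of $H$ to each finite signed measure on $H$, with the following property. If $\Lambda$ imitates $\nu$ and $\nu(B(x_0,r))\ge1-\delta$, then with probability at least $1-100\delta^{1/8}$ the point assigned to $\Lambda$ is within $85r$ of $x_0$.*

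**Proof.** Let $m=\lfloor\log(1/\delta)/10\rfloor$. We may assume that $m\ge1$, as otherwise the claim is void. Put $\eta=1/32$ and

$$
K(x,y)=\exp\big(-\eta^2\|x-y\|^2/2r^2\big).
$$

This kernel is positive definite, so $K(x,y)=\langle\psi(x),\psi(y)\rangle$ for a continuous map $\psi$ into the unit sphere of a separable Hilbert space. Consider the polynomial

$$
P(t)=\sum_{i=m}^{2m-1}\binom{2m-1}{i}t^i(1-t)^{2m-1-i}=\sum_{j=m}^{2m-1}a_jt^j .
$$

It maps $[0,1]$ into itself, and satisfies $P(t)+P(1-t)=1$ and $\sum|a_j|\le8^m$. Define the continuous function $S(x)=\int P(K(x,y))\,d\Lambda(y)$. The rule selects the first point of a fixed dense sequence at which $S>1/2$, and selects $0$ if there is none.

If $y\in B(x_0,r)$, then $1-K(x_0,y)\le\eta^2/2$, and so $1-P(K(x_0,y))\le2^{-m}$. Since $\Lambda$ has mass one,

$$
\mathbb E(S(x_0)-1)^2\le4^{-m}+\delta\le2\cdot4^{-m}.
$$

Call $x$ *far* if $\|x-x_0\|>85r$. In that case $K(x,x_0)\le\eta$. Write $K(x,y)=\langle U(x),V(y)\rangle$, where

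$$
U(x)=\big(K(x,x_0)/\eta,\ \psi(x)\big),\qquad V(y)=\big(\eta,\ \psi(y)-\psi(x_0)\big).
$$

Then $\|U(x)\|^2\le2$ for far $x$. Moreover, $\|V\|^2\le2\eta^2$ on $B(x_0,r)$ and $\|V\|^2\le3$ everywhere. Therefore

$$
\sup_{x\text{ far}}|S(x)|\le\sum_j|a_j|\,2^{j/2}\Big\|\int V^{\otimes j}d\Lambda\Big\|,\qquad\mathbb E\Big\|\int V^{\otimes j}d\Lambda\Big\|^2\le(2\eta^2)^j+3^j\delta .
$$

As $\sqrt\delta\le e^{-5m}$, the $L_2$ norm of the supremum is at most $8^m\big((2\eta)^m+6^m\sqrt\delta\big)\le2\cdot2^{-m}$.

By Chebyshev's inequality, outside an event of probability at most $24\cdot4^{-m}\le100\delta^{1/8}$, we have $S(x_0)>1/2$ and $S\le1/2$ at every far point. The rule then succeeds. ∎

**Theorem 5.3.** *There is an absolute constant $c_0\ge1$ for which the following holds. Let $\Psi$ be any map from a set $\mathcal U\subset E$ to $H$, and let $\delta\le1/8$. Suppose that some estimator based on $u+g/\sqrt n$ is within $r$ of $\Psi(u)$ with probability at least $1-\delta$, for every $u\in\mathcal U$. Let $q\ge1$, $s^2n\ge\log(1/\delta)$ and $N=\lceil c_0qs^2n\rceil$.*

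*Then there is an estimator such that, whenever (5.1) holds with $u\in\mathcal U$, the following is true with probability at least $1-\delta^q$. On every input that differs from $(Z_i)_{i\le N}$ in at most $q\log(1/\delta)$ places, it returns a point within $c_0r$ of $\Psi(u)$.*

**Proof.** Boost the gaussian estimator to accuracy $3r$ and failure probability $\delta^{48q}$, replacing $n$ by $n'=\lceil288q\rceil n$. Apply it, as a Markov kernel, to the measure of Lemma 5.1 with $m=4s^2n'$, and then apply Lemma 5.2. This gives a deterministic rule $\mathcal A$ which, on a sample of Poisson$(m)$ size, has accuracy $\rho=255r$ and failure probability at most $100\delta^{6q}$.

Let $k=\lfloor q\log(1/\delta)\rfloor$ and draw an independent Poisson variable $M$ of mean $2m$. For a suitable $c_0$ we have $N\ge20m$, so $\Pr(M>N)\le e^{-N}\le\delta^q/2$. A uniformly chosen subset of $\{1,\dots,M\}$ has Poisson$(m)$ size. By Markov's inequality, outside an event of probability at most $2^{2k+1}\cdot100\delta^{6q}\le\delta^q/2$, the rule $\mathcal A$ fails on a fraction smaller than $2^{-2k-1}$ of the subsamples of $(Z_i)_{i\le M}$. Assume that this is so and that $M\le N$.

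Given the input, call $(I,x)$ *admissible* if:

- $I\subset\{1,\dots,M\}$ omits at most $k$ indices, and $x$ belongs to a fixed countable dense subset of $H$;
- the fraction of subsets of $I$ on which the output of $\mathcal A$ lies outside $B(x,2\rho)$ is smaller than $2^{-k-1}$.

Return $x$ from the first admissible pair.

Let $I_0$ be the set of unaltered indices in $\{1,\dots,M\}$. The rule $\mathcal A$ fails on a fraction smaller than $2^{-k-1}$ of the subsets of $I_0$, so an admissible pair exists. If $(I,x)$ is any admissible pair, then $I\cap I_0$ omits at most $k$ elements from each of $I$ and $I_0$. Thus more than half of its subsets give an output in $B(x,2\rho)$, and more than half give an output in $B(\Psi(u),\rho)$. Hence $\|x-\Psi(u)\|\le3\rho$. ∎

### 5.2 The geometry of the class

We turn to the setting of Theorem 3.1. By convexity, the span of $F$ consists of the multiples of elements of $F-F$. So Assumption 1.1, condition (3.1) and any $L_4$–$L_2$ equivalence extend to $H$, by homogeneity and passage to the limit. In the $L_4$ case, Assumption 1.1 holds with constants depending on $L$, by the Paley–Zygmund inequality.

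Consider the Hilbert norms that satisfy Assumption 3.1 in place of the $L_2$ norm. The learner selects one for which $F$ has property $\mathcal G(n,r,b/10,\delta)$. Such a norm exists, because the $L_2$ norm is one. Multiply it by $\kappa^2$, and rename $\kappa^2r$, $n/\kappa^4$ and $\kappa^4$ as $r$, $n$ and $\kappa$. This leaves $nr^2$ unchanged, and gives a *known* Hilbert norm with

$$
\|h\|_{L_2}\le\|h\|\le\kappa\|h\|_{L_2}\qquad(h\in H),
$$

for which $F$ has property $\mathcal G(n,r,a,\delta)$, where $a=b/10$. For the rest of Section 5, balls, inner products and projections refer to this norm. An element of $H$ is the almost sure limit of a rapidly convergent sequence from the span of $F$, so it can be evaluated on the sample without knowing $\mu$.

We may assume that $\operatorname{diam}F>3r$, since otherwise any output will do.

**Lemma 5.4.** *The following hold, with an absolute constant $C$.*

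1. *$2\le\log(1/\delta)\le5nr^2$.*
2. *If $f\in F$, $\rho\ge3r$ and $1\le t\le a/3r$, then every $\rho$-separated subset of $F\cap B(f,t\rho)$ has at most $\exp(8t^2nr^2)$ points.*
3. *There is a subspace $E_0\subset H$ of dimension at most $Cnr^2$ such that $\operatorname{dist}(f,E_0)\le Cnr^3$ for every $f\in F$.*
4. *For every $f\in F$ there is a finite-dimensional subspace $E$, with orthogonal projection $P_E$, such that $\|\Pi(f+u)-\Pi(f+P_Eu)\|\le4r$ whenever $u\in H$ and $\|u\|\le a$.*

**Proof.** (1) The gaussian estimator distinguishes two points of $F$ at distance $3r$. Hence $\Pr(W>3r\sqrt n/2)\le\delta\le1/8$ for a standard gaussian $W$. This forces $3r\sqrt n/2\ge1$, and the claim follows because $\Pr(W>x)\ge e^{-2x^2}$ for $x\ge1$.

(2) Take $M$ such points and shrink them towards $f$ by the factor $3r/\rho$. They become $3r$-separated points of $F\cap B(f,3tr)$, and the gaussian estimator identifies each with probability at least $7/8$. Fano's inequality gives $\frac78\log M\le\frac92t^2nr^2+\log2$. Now use (1).

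(3) Let $m$ be the least integer with $2^m>\exp(32nr^2)$. By (2) and a volume estimate, $F$ contains no $m$-dimensional ball of radius $6r$. Suppose that each of $x_1,\dots,x_m\in F$ is at distance at least $w>0$ from the span of the others. The set $\{\sum t_ix_i:0\le t_i\le1/m\}\subset F$ contains an $m$-dimensional ball of radius $w/2m$. Thus $w<12mr$.

Assume first that $F$ is bounded. Let $v_j$ be the supremum of the volumes of parallelepipeds spanned by $j$ elements of $F$. If $v_m=0$, take the span of $F$. Otherwise, an $m$-tuple of volume at least $v_m/2$ shows that $v_m/(2v_{m-1})\le12mr$. Choose an $(m-1)$-tuple of volume at least $v_{m-1}/2$. Every point of $F$ is within $2v_m/v_{m-1}\le48mr$ of its span.

In general, apply this to $F\cap B(0,j)$, and let $T$ be a weak operator limit point of the resulting orthogonal projections as $j\to\infty$. Then $0\preceq T\preceq I$, $\operatorname{tr}T\le m$, and $\|f-Tf\|\le48mr$ on $F$. Let $E_0$ be spanned by the eigenvectors of $T$ with eigenvalue above $1/2$. Then $\dim E_0\le2m$ and $\operatorname{dist}(f,E_0)\le96mr$ on $F$.

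(4) Suppose not. Take increasing finite-dimensional subspaces $E_j$ with dense union, and for each a vector $u_j$ that violates the claim. Along a subsequence, $u_j$ converges weakly to some $u$ with $\|u\|\le a$, and so does $P_{E_j}u_j$. One of these two vectors, call it $w_j$, satisfies $\|\Pi(f+w_j)-\Pi(f+u)\|>2r$.

Work in the span of $u,w_1,\dots,w_M$. By property $\mathcal G$, the law of $u+g/\sqrt n$ and the average of the laws of $w_j+g/\sqrt n$ are at total variation distance at least $3/4$. However, the $\chi^2$-divergence of the latter from the former is

$$
M^{-2}\sum_{i,j\le M}\exp\big(n\langle w_i-u,w_j-u\rangle\big)-1 .
$$

The sequence $w_j-u$ is bounded and weakly null. Passing to an almost orthogonal subsequence and taking $M$ large makes this divergence arbitrarily small, a contradiction. ∎

### 5.3 Reaching the noise level

**Lemma 5.5.** *There is a constant $C_1\ge1$ such that, with $N_0=\lceil Cnr^2\rceil$ observations, one can select $f_0\in F$ satisfying $\|f_0-f^*\|\le C_1\sigma$ with probability at least $1-\delta/2$.*

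**Proof.** We first find a very crude estimate, and then halve its error repeatedly. Write $P_{N_0}$ for the empirical mean.

Theorem 5.4 of [14] implies the following. If $\mathcal H$ is a set of $L_2$-unit vectors satisfying the inequality of Assumption 1.1, and $\mathbb E\sup_{\mathcal H}|N_0^{-1}\sum\varepsilon_ih(X_i)|\le\tau Q/16$, then $\inf_{\mathcal H}P_{N_0}h^2\ge\tau^2Q/4$ with probability at least $1-2e^{-N_0Q^2/2}$. This applies to the unit sphere of $E_0$, for which the expectation is at most $(\dim E_0/N_0)^{1/2}$.

Let $\hat e$ be the least squares estimator in $E_0$, let $e\in E_0$ be nearest to $f^*$, and let $(h_j)$ be an $L_2$-orthonormal basis of $E_0$. The normal equations give

$$
P_{N_0}(\hat e-e)^2=P_{N_0}(Y-e)(\hat e-e)\le\|\hat e-e\|_{L_2}\sum_jP_{N_0}|(Y-e)h_j| .
$$

Each summand has mean at most $\sigma+Cnr^3\le CN_0\sigma$. By Markov's inequality, $\|\Pi\hat e-f^*\|\le e^{CN_0}\sigma$ with probability at least $1-3e^{-cN_0}$.

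Split the sample into blocks of size $m=\lceil3/Q\rceil$. Say that one function *beats* another if its empirical risk is strictly smaller on more than half of the blocks. Fix $R\ge C_1\sigma$ and a small constant $\epsilon\le1/12$. Let $\mathcal N_R$ be a maximal $\epsilon R$-separated subset of $F$, and fix $f_R\in\mathcal N_R$ within $\epsilon R$ of $f^*$.

The excess loss of $f$ is $(f-f^*)^2+2\xi(f-f^*)$. Suppose that $\|f-f^*\|\ge R/4$, so that $\Delta=\|f-f^*\|_{L_2}\ge R/4\kappa$. By Assumption 1.1 and Markov's inequality, each of the following holds on a given block with probability at least $0.9$:

- the total excess loss of $f$ is at least $4\tau^2\Delta^2-40m\sigma\Delta$;
- the total excess loss of $f_R$ is at most $10m(\epsilon^2R^2+2\sigma\epsilon R)$.

For small $\epsilon$ and large $C_1$, the first quantity exceeds the second. By Hoeffding's inequality, $f_R$ beats $f$ with probability at least $1-e^{-cN_0}$. By Lemma 5.4(2), this holds for all such $f$ in $\mathcal N_R\cap B(f^*,3R)$ with probability at least $1-\exp(72nr^2/\epsilon^2-cN_0)$.

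On that event, suppose we have a point $f'$ within $R$ of $f^*$. Select an element of $\mathcal N_R\cap B(f',2R)$ that beats all elements of this set at distance at least $R/3$ from it. The point $f_R$ qualifies, and two functions cannot beat each other. So the selected point is within $R/3$ of $f_R$, and within $R/2$ of $f^*$.

Start from $\Pi\hat e$ and use $R=2^jC_1\sigma$, with $j$ decreasing from $\lceil CN_0\rceil$ to $1$. The events above do not depend on $f'$, so the same sample serves for all rounds. The total failure probability is at most $CN_0\exp(72nr^2/\epsilon^2-cN_0)$. By Lemma 5.4(1), this is at most $\delta/2$ once $N_0/nr^2$ is a large enough constant. ∎

### 5.4 Descending below the noise level

**Lemma 5.6.** *There are constants $A,C_2\ge1$ for which the following holds. Let $i$ be an integer with $20A\le i\le2C_1\sigma/r$, let $q\ge1$, and let $f\in F$ be a given function with $\|f-f^*\|\le ir$. Using at most $C_2q\sigma^2n/i^2$ observations, one can select $f'\in F$ such that $\|f'-f^*\|\le(i-2)r$ with probability at least $1-C_2\delta^q$.*

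**Proof.** Put

$$
\omega=\tau^2Q/\kappa^2\le1,\qquad c_1=c_0+4,\qquad A=4(c_1+3)/\omega,
$$

and let $D=f-f^*$, $R=ir$ and $\lambda=A/i$. Thus $\lambda\le1/20$, $\lambda R=Ar$ and $R\le2C_1\sigma$. Fix a constant multiple $t_0$ of $\sigma$, independent of $i$, such that $t_0\ge\max\{4\sigma/\omega,\,2R/\sqrt Q\}$.

*Step 1: a truncated gradient step contracts.* For $t\in[t_0,\infty]$, define an operator $T_t$ on $H$ and a vector $z_t\in H$ by

$$
\langle T_th,h'\rangle=\mathbb E\,hh'\mathbb 1_{\{|D|\le t\}},\qquad\langle z_t,h\rangle=\mathbb E\,\xi h\mathbb 1_{\{|D|\le t\}} .
$$

Write $z=z_\infty$ and $u_t=-\lambda(T_tD+z_t)$. We have $0\preceq T_t\preceq I$ and $\|z\|\le b$. Since $\Pr(|D|>t)\le R^2/t^2$, (3.1) and Assumption 1.1 give

$$
\|z_t-z\|\le\sigma R/t\le\omega R/4,\qquad\langle T_tD,D\rangle\ge4\tau^2\|D\|_{L_2}^2(Q-R^2/t^2)\ge\omega\|D\|^2 .
$$

As $T_t^2\preceq T_t$, it follows that $\|D-\lambda T_tD\|\le(1-\lambda\omega/2)R$.

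The minimality of $f^*$ means that $\langle z,h-f^*\rangle\ge0$ for all $h\in F$, and hence $\Pi(f^*-\lambda z)=f^*$. Since $\Pi$ is $1$-Lipschitz,

$$
\|\Pi(f+u_t)-f^*\|\le R-\lambda\omega R/4=R-(c_1+3)r .\tag{5.4}
$$

Also $\|u_t+\lambda z\|\le2Ar$. Provided that $b\ge40Ar$, this gives

$$
\|\Pi(f+u_t)-\Pi(f-\lambda z)\|\le2Ar,\qquad\|u_t\|\le b/20+2Ar\le a .\tag{5.5}
$$

*Step 2: estimating the step.* Let $E$ be given by Lemma 5.4(4). Define the observable random vector $Z\in E$ by

$$
\langle Z,h\rangle=-\lambda(f(X)-Y)h(X),\qquad h\in E.
$$

Since $f(X)-Y=D(X)+\xi$, the unobservable vector $Z^t=Z\mathbb 1_{\{|D(X)|\le t\}}$ satisfies (5.1) with mean $P_Eu_t$ and $s=2\lambda t$. By Lemma 5.4(1),

$$
s^2n=4A^2(t/R)^2nr^2\ge\log(1/\delta).
$$

For finite $t$, consider the estimator of Theorem 5.3 for $\Psi(u)=\Pi(f+u)$ on $E\cap B(0,a)$. It uses $N_t\le8c_0qA^2(t/R)^2nr^2$ observations. We feed it the copies of $Z$, viewed as corrupted copies of $Z^t$. The number of corruptions is at most a binomial variable with mean

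$$
N_t\Pr(|D|>t)\le8c_0qA^2nr^2\cdot\frac{t^2\Pr(|D|>t)}{R^2}.\tag{5.6}
$$

*Step 3: most truncation levels are good.* Chebyshev's inequality bounds the last factor in (5.6) by $1$, which is not enough. But for $t_j=2^jt_0$,

$$
\sum_{j\ge1}t_j^2\Pr(|D|>t_j)\le2\,\mathbb ED^2\le2R^2 .
$$

Put $\gamma=1/6A$ and $J=\lceil160c_0A^2/\gamma\vartheta\rceil$. Call $j\le J$ *good* if $t_j^2\Pr(|D|>t_j)\le2R^2/\gamma J$. All but at most $\gamma J$ indices are good.

For a good $j$, (3.2) shows that (5.6) is at most $q\log(1/\delta)/10$. By Chernoff's bound, there are more than $q\log(1/\delta)$ corruptions with probability at most $(e/10)^{q\log(1/\delta)}\le\delta^q$.

Run the estimator for each $t_j$, $j\le J$, and denote its output by $y_j$. In total this takes at most $C_2q\sigma^2n/i^2$ observations. By Theorem 5.3 and Lemma 5.4(4), with probability at least $1-2J\delta^q$ every good $j$ satisfies $\|y_j-\Pi(f+u_{t_j})\|\le c_1r$. By (5.4) and (5.5), it then satisfies

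$$
\|y_j-f^*\|\le R-3r,\qquad\|y_j-\Pi(f-\lambda z)\|\le3Ar .
$$

*Step 4: aggregation.* Keep the $y_j$ that are within $6Ar$ of more than $J/2$ of the outputs, and let $\bar y$ be their average. Every good output is kept, every kept output is within $6Ar$ of a good one, and at most a fraction $\gamma$ of the kept outputs are not good. Therefore

$$
\|\bar y-f^*\|\le R-3r+6\gamma Ar=R-2r,
$$

and we take $f'=\Pi\bar y$.

Condition (3.2) was used only in Step 3. Under $L_4$–$L_2$ equivalence, increase $t_0$ so that $t_0\ge L^2R+\sigma$. Then $Z$ itself satisfies (5.1), with mean $P_Eu_\infty$ and $s=2\lambda t_0$. One application of Theorem 5.3, with no corruptions, and (5.4) with $t=\infty$ prove the claim. ∎

**Proof of Theorem 3.1.** Start with the output of Lemma 5.5. Before each step, replace the current function by a point within $r$ of it in a fixed countable dense subset of $F$. The procedure then involves only countably many gaussian estimators, and is measurable.

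Apply Lemma 5.6 for $i$ decreasing from $\lfloor2C_1\sigma/r\rfloor$ to $\lceil20A\rceil$, each time with fresh observations and with $q_i=1+\log(2C_2i)$. As long as all steps succeed, the function entering step $i$ is within $ir$ of $f^*$. The final error is therefore at most $20Ar$, which is also true if the range of $i$ is empty.

Since $\delta\le e^{-2}$, we have $\delta^{q_i}\le\delta/(2C_2i)^2$. The total failure probability is thus at most $\delta/2+\sum_iC_2\delta^{q_i}\le\delta$. The number of observations is at most

$$
N_0+C_2\sigma^2n\sum_{i\ge1}q_i/i^2\le C\sigma^2n .\qquad∎
$$

## 6 Additional proofs

In this section the norm of $H$ is again the $L_2$ norm.

### 6.1 Proof of Theorem 3.3

We use imitation in the opposite direction. Fix $f\in F$, a finite-dimensional $E\subset H$, and $u\in E$ with $\|u\|\le b/10$. Identify $E$ with a subspace of $\ell_2$, let $X_E$ be the component of $X$ in $E$, and let $\gamma_E$ be its law. Put $v=4u/\sigma$, so that $\|v\|\le0.4$, and set

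$$
w_v(x)=\tfrac12e^{\|v\|^2/2}\sin\langle v,x\rangle .
$$

Note that $w_v^2\le1/2$. Let $\epsilon$ be a sign with $\mathbb E(\epsilon|X)=w_v(X_E)$, and let $Y=f(X)+\sigma\epsilon/2$.

Gaussian integration by parts gives $\mathbb E\,\epsilon X=v/2$. Hence $f^*=\Pi(f+u)$, and both $\|f^*-f\|$ and $\|f^*-f-u\|$ are at most $\|u\|$. It follows that $|\mathbb E\xi h|\le\|u\|\|h\|$ and $\|\xi h\|_{L_2}\le(\sigma/2+\sqrt3\|u\|)\|h\|$. Thus $Y\in\mathcal Y(\sigma,b)$.

We now imitate the law $\nu_v$ of $(X_E,\epsilon)$, using one copy of $z=v+g/\sqrt2$. For $h\in L_2(\gamma_E)$ with Hermite decomposition $h=\sum_jh_j$, put

$$
\tilde h=\sum_{j\text{ odd}}(-1)^{(j-1)/2}h_j,\qquad(Sh)(z)=\tfrac12\,\mathbb E_{g'}\tilde h(z+g'/\sqrt2),
$$

where $g'$ is an independent copy of $g$. For each $z$, $h\mapsto(Sh)(z)$ is a bounded functional on $L_2(\gamma_E)$, because the law of $z+g'/\sqrt2$ has a bounded density with respect to $\gamma_E$.

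Let $L_v(x)=\exp(\langle v,x\rangle-\|v\|^2/2)$. Its $j$-th Hermite component is homogeneous of degree $j$ in $v$. Substituting $\mathrm iv$ for $v$ in this generating function and taking imaginary parts shows that $2w_v=\tilde L_v$. Therefore

$$
\mathbb E(Sh)(z)=\tfrac12\int\tilde hL_v\,d\gamma_E=\int hw_v\,d\gamma_E .\tag{6.1}
$$

By Nelson's hypercontractive inequality (see [6, Chapter 5]), the Ornstein–Uhlenbeck operator with correlation $1/\sqrt2$ is a contraction from $L_{3/2}(\gamma_E)$ to $L_2(\gamma_E)$. Together with Hölder's inequality, this gives

$$
\|(Sh)(z)\|_{L_2}\le\tfrac12\|\tilde h(v+g)\|_{L_{3/2}}\le\tfrac12\|h\|_{L_2}\|L_v\|_{L_4}^{2/3}=\tfrac12e^{\|v\|^2}\|h\|_{L_2}\le\|h\|_{L_2}/\sqrt2 .\tag{6.2}
$$

Write a bounded function on $E\times\{-1,1\}$ as $\phi(x,\epsilon)=\phi_0(x)+\epsilon\phi_1(x)$. The formula

$$
\int\phi\,d\Lambda_z=\int\phi_0\,d\gamma_E+(S\phi_1)(z)
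$$

defines a finite signed measure of mass one, which depends on $v$ only through $z$. By (6.1), $\int\phi\,d\Lambda_z$ has mean $\int\phi\,d\nu_v$. By (6.2), its variance is at most

$$
\tfrac12\|\phi_1\|_{L_2}^2\le\int(1-w_v^2)\phi_1^2\,d\gamma_E=\mathbb E\operatorname{Var}(\phi\,|\,X_E)\le\operatorname{Var}_{\nu_v}\phi .
$$

So $\Lambda_z$ imitates $\nu_v$.

Boost the given procedure to accuracy $3r$ and failure probability $\delta^{32}$, using $N'=192N$ observations. The component of $X$ orthogonal to $E$ is independent of $(X_E,\epsilon)$ and can be simulated. The boosted procedure is therefore a Markov kernel from $(E\times\{-1,1\})^{N'}$ to $H$ that does not depend on $u$.

From $u+g/\sqrt n$ with $n=32N'/\sigma^2$, generate $N'$ independent copies $z_i$ of $z$. Apply the kernel to $\bigotimes_i\Lambda_{z_i}$, and then apply Lemma 5.2. The result is within $255r$ of $\Pi(f+u)$, except with probability at most $100\delta^4\le\delta$. ∎

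### 6.2 Proof of Corollary 3.2

We claim that there is an absolute $c_2>0$ with the following property. If $a\ge r$, $\rho=r^2/4a$, $nr^2\ge1/c_2$ and $\ell(r,\rho)\le c_2r^2\sqrt n$, then $F$ has property $\mathcal G(n,2r,a,e^{-c_2nr^2})$.

By Sudakov's inequality, an $(r/2)$-separated subset of any $F_{f,r}$ has at most $e^{k_0}$ points, where $k_0=Cc_2^2nr^2$. By convexity, the same is true with any $R\ge r$ in place of $r$. Iterating, each set $F\cap B(f,2^jr)$ with $f\in F$ is covered by $e^{jk_0}$ balls of radius $r$ centred in $F$.

Fix $f$ and $E$, and let $\mathcal N$ be a maximal $\rho$-separated subset of $F\cap B(f,a)$. It is finite, by the covering bound and Sudakov's inequality. By adding independent noise in new directions, we may assume that $\mathcal N-f\subset E$. Let $\hat x$ be a point of $\mathcal N$ nearest to $f+u+g/\sqrt n$.

Put $x^*=\Pi(f+u)\in B(f,a)$, and choose $x_0\in\mathcal N$ within $\rho$ of $x^*$. Since $\|f+u-x^*\|\le a$,

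$$
\frac2{\sqrt n}\langle g,\hat x-x_0\rangle\ge\|\hat x-f-u\|^2-\|x_0-f-u\|^2\ge\|\hat x-x^*\|^2-2a\rho-\rho^2\ge\|\hat x-x^*\|^2-r^2 .
$$

Suppose that $2^jr<\|\hat x-x^*\|\le2^{j+1}r$ for some $j\ge1$. Then for one of $e^{(j+1)k_0}$ balls $B$ of radius $r$ centred in $F$,

$$
\max\{\langle g,x-x_0\rangle:\ x\in\mathcal N\cap B\cap B(x^*,2^{j+1}r)\}\ge4^jr^2\sqrt n/4 .
$$

This maximum has mean at most $\ell(r,\rho)$ and is $2^{j+2}r$-Lipschitz in $g$. By gaussian concentration, for small enough $c_2$,

$$
\Pr(\|\hat x-x^*\|>2r)\le\sum_{j\ge1}\exp\big((j+1)k_0-4^jnr^2/2048\big)\le e^{-c_2nr^2}.
$$

This proves the claim.

Let $C_3\ge5$ be the constant of Theorem 3.1 for $\vartheta=c_2/4$. Put $b'=\max\{b,2C_3r\}$, $\sigma'=\max\{\sigma,b'\}$, $a=b'/10$ and $n=N/(C_3\sigma'^2)$. Then $nr^2$ is equivalent to $k$, and $\rho$ is equivalent to $r^2/(b+r)$. For suitable $c$ and $C$, the assumptions of the corollary therefore imply those of the claim, as well as $e^{-c_2nr^2}\le1/8$. Apply Theorem 3.1 to $\mathcal Y(\sigma',b')\supset\mathcal Y(\sigma,b)$. ∎

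### 6.3 Proof of Proposition 4.1

Here $c$ is the constant in (3.3). It suffices to treat $b=\sigma$, so put $\rho=cr^2/(\sigma+r)$. Let $c_3=\min\{Q/32,c^2/2\}$ and $M=\lfloor e^{c_3N}\rfloor$. Since $F-f$ is star-shaped, the inequalities defining $\alpha_N^*$ and $\beta_N^*$ hold at $r$.

Let $S\subset F_{f,r}$ be $\rho$-separated, with $|S|\le M$. By Chernoff's bound and a union bound, with probability at least $0.9$,

$$
\big|\{i:|h-h'|(X_i)\ge2\tau\|h-h'\|\}\big|\ge QN/2\qquad\text{for all }h,h'\in S.\tag{6.3}
$$

*The case $r\le\sigma$.* With probability at least $1/2$ over $(X_i)$, the conditional median of $\max_{h\in S}|N^{-1}\sum W_ih(X_i)|$ is at most $\gamma r^2/\sigma$. Fix such a sample that also satisfies (6.3). The mean of a seminorm of a gaussian vector is at most an absolute multiple of its median. The Sudakov–Fernique comparison then gives

$$
\mathbb E\max_{h\in S}G_h\le C\gamma r^2\sqrt N/\sigma=C\gamma r\sqrt k .
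$$

Since $\rho\ge cr^2/2\sigma$, Sudakov's inequality rules out $|S|=M$ when $\gamma$ is small. So every $\rho$-separated subset of $F_{f,r}$ has fewer than $M$ points and obeys the last bound, which proves (3.3).

*The case $r>\sigma$.* We use Talagrand's minoration for Bernoulli processes [11, Section 4.5]. If $T\subset\mathbb R^N$ and $\mathbb E\sup_{t\in T}|\sum\varepsilon_it_i|\le w$, then for every $x>0$ the set $T$ is covered by $\exp(Cw^2/x^2)$ translates of $CwB_1^N+xB_2^N$.

By Markov's inequality, there is a sample satisfying (6.3) for which this applies to $T=\{(h(X_i))_i:h\in S\}$ with $w=2\gamma rN$. Suppose that $|S|=M$, and take $x=C'w/\sqrt N$ with $C'$ large. Then two elements of $S$ fall in one translate, so their $\ell_1^N$ distance is at most $C\gamma rN$. By (6.3) that distance is at least $\tau Q\rho N\ge\tau QcrN/2$, which is impossible for small $\gamma$.

Hence every $\rho$-separated subset of $F_{f,r}$ has fewer than $M$ points, and $\ell(r,\rho)\le r\sqrt{2\log M}\le cr\sqrt N$. ∎

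## 7 Concluding remarks

Assumption 3.1 is absent from Theorem 1.1, but Corollary 3.2 is false without it. The following example is in the spirit of [4].

Fix a small $\epsilon>0$, let $M=\lceil100(2/\epsilon^4)^N\rceil+1$, and let $F$ be the convex hull of $0$ and the coordinate functions $x_1,\dots,x_M$ on $\mathbb R^M$. Under $\mu_j$ the coordinates are independent and symmetric, and $|x_j|=1$. For $i\ne j$, $|x_i|$ equals $1$ with probability $\epsilon^4$ and equals $\epsilon$ otherwise. Let $Y=x_j$.

Each $\mu_j$ satisfies an $L_4$–$L_2$ equivalence with an absolute constant, and $\ell(r,\rho)\le r+C\epsilon\sqrt{\log M}$. For large $N$, Corollary 3.2 gives accuracy $C\epsilon\sqrt{\log(1/\epsilon)}$.

Now withhold $d$ and draw $j$ uniformly. With probability at least $0.9$, ten or more coordinates agree with $Y$ on the whole sample, and the posterior of $j$ is uniform on them. An output $\sum t_ix_i\in F$ has error at least $1-t_j$, and at most one $t_i$ exceeds $1/2$. So every procedure has error at least $1/2$ with probability at least $0.8$, for some $j$.

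The limits of our results should also be stated. The procedure is not ERM and is not computationally efficient. It takes $\sigma$, $b$ and the desired accuracy as inputs, and its guarantee is uniform in $f^*$ rather than adapted to it. In the small-ball case, the constant in the sample size is exponential in a power of $\kappa/(\tau Q\vartheta)$. Like [14], and unlike [1, 13], we treat estimation and not the excess risk.

Two questions remain open: whether (3.2) can be dropped under Assumption 1.1 alone, and whether Theorem 3.3 holds for every design that satisfies that assumption.
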